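\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Shrinking Voronoi Cells: A Short Stability Proof for Histograms of Expected Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Expected Persistence Diagram (EPD) describes the topology of a point cloud by a distribution in the plane. Zhang and Ting vectorize it by recording its mass in Voronoi cells, and show that this vector is Lipschitz stable when the EPD and the cell centers are both perturbed. Their proof combines a convolution estimate, Reem's theorem on the Hausdorff stability of Voronoi cells, and a perimeter estimate. We give a proof that needs none of these. Shrinking each cell toward its center leaves a core whose points keep their bin under perturbation, and the total area of the cores is known exactly by scaling. The proof needs only a bounded density, applies to perturbations of every size, and gives a smaller Lipschitz constant.
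\end{abstract}

\section{Introduction}

Persistent homology \cite{edelsbrunner} summarizes the shape of a point cloud in a \textit{Persistence Diagram} (PD), which lists the scales at which components, rings and voids appear and disappear. For a large point cloud, it is cheaper to compute the PDs of small random subsets and average them. This leads to the \textit{Expected Persistence Diagram} (EPD) \cite{chazal,divol}. An EPD is a measure, so most learning algorithms need it converted to a vector first.

Zhang and Ting \cite{zhang} do this with Vrep, a concatenation of histograms whose bins are Voronoi cells. The cell centers are sampled from the data. A perturbation of the data therefore moves both the mass and the bins. Their stability theorem \cite[Theorem 4.5]{zhang} states that a perturbation of size $\Delta$ changes Vrep by at most $L\Delta$ in the $\ell_1$-norm.

The existing proof treats the two movements separately, and its hard part is to follow the cell boundaries as they move. We count the mass that stays in its bin. \textbf{If every cell of a convex region is shrunk toward its center by the factor $1-s$, the shrunken cells fill exactly the fraction $(1-s)^2$ of the region, whatever their number and shapes.} For $s$ a suitable multiple of $\Delta$, no point of a shrunken cell changes its bin, and the theorem follows.

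This paper contributes the following: (1) A proof of the stability theorem from one elementary lemma, with no external result. (2) An explicit constant smaller than the original one, without the smoothness of the density or the smallness of $\Delta$ used in the original proof. (3) The same bound, by the same argument, when one cell is centered at the diagonal.

\section{Background}

We recall only what the statement needs; see \cite{chazal,divol} for a full account.

\textbf{Persistence Diagram.} A topological feature born at scale $b$ and dying at scale $d$ is recorded as the point $(b,d)$ of $\Omega=\{(b,d)\in\mathbb{R}^2\mid d>b\}$. A PD is a finite multiset of such points, identified with the sum of their Dirac masses. The line $\partial\Omega$ is called the diagonal.

\textbf{Expected Persistence Diagram.} The EPD of a random PD $\mu$ is the measure $\bar\mu(A)=\mathbb{E}[\mu(A)]$. It is the limit of the averages $\frac1n\sum_{i=1}^n\mu_i$ of independent copies of $\mu$. As in \cite{zhang}, stability refers to this limit, normalized to have mass one. For the usual filtrations, the existence and regularity of its density are studied in \cite{chazal}.

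We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the area of $A$, and $[k]=\{1,\dots,k\}$.

\section{Related Work}

Nearest-center histograms of a single PD are unstable, since an atom can cross a cell boundary \cite{zielinski}. Positive results on moving Voronoi cells fall into two groups, according to whether they control the shape of the cells or the mass near their boundaries.

The first group is represented by Reem \cite[Theorem 5.1 and Remark 5.3]{reem}, who bounds the Hausdorff distance between a cell and its perturbation in any uniformly convex space. Zhang and Ting convert this into an area bound using the perimeters of the cells.\footnote{In \cite[Appendix C.2]{zhang} the result is cited under Beer's name, but the link and the numbering given there are those of \cite{reem}.} They handle the movement of the measure by a second argument, based on convolution with a Lipschitz density.

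The second group comes from quantization. Levrard \cite{levrard} and Le Gouic and Paris \cite[Section 3.2]{legouic} show that a point whose nearest center changes must be close to a cell boundary. The mass of such points is then controlled by a margin condition. Divol and Lacombe \cite[Section 4.2]{divol} remark that an EPD with bounded density satisfies a condition of this type, with a possibly large constant. To get an explicit bound along this route, one still has to measure a neighborhood of the boundaries, either through their lengths or by a sum over all pairs of centers.

Our shrunken cells also have precedents. They are the sets $A(\lambda)$ of \cite[Definition 2.1 and Remark 2.2]{legouic}, restricted to a region before shrinking, with $s=\lambda/(1+\lambda)$. There they are shown to avoid the boundaries and are assumed to carry all the mass. That a point gains a margin by moving toward its center is also the idea of \cite[Lemma 5.5]{reem}. Scaling a convex set to bound its outer layer, and comparing distributions through a coupling, are standard devices. Our contribution is to combine these ideas so that both perturbations are handled at once and no boundary has to be located or measured.

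\section{Stability of the Representation}

\subsection{Voronoi Diagram-based Representation}
\label{sec:setting}

A codebook is a list $C=(c_1,\dots,c_k)$ of $k\ge2$ points, called centers. For $x\in\mathbb{R}^2$, let $q_C(x)$ be the index of the center nearest to $x$, with ties going to the smallest index.\footnote{Ties do not matter for a measure with a density. We define the cells on the whole plane so that noise cannot remove mass. Appendix \ref{app:constant} also covers cells that are cut off at the diagonal.} The Voronoi cells and the histogram are
\[
V_j=\{x\mid q_C(x)=j\},\qquad \Phi(\bar\mu,C)=[\bar\mu(V_1),\dots,\bar\mu(V_k)].
\]

\begin{definition}[Vrep \cite{zhang}]
Let $\bar\mu_1,\dots,\bar\mu_m$ be a dataset of EPDs, and let $S$ consist of $mt$ codebooks of size $k$, with $t$ sampled from each EPD. The Vrep of $\bar\mu_i$ is the concatenation $\hat\Phi(\bar\mu_i)=\bigoplus_{C\in S}\Phi(\bar\mu_i,C)$.
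\end{definition}

The codebooks are regarded as fixed once sampled. We work under three conditions, all used in the original proof \cite[Appendices C.1 and C.2]{zhang}:
\begin{enumerate}
\item The EPDs and the codebooks lie in a compact convex region $K\subset\overline\Omega$, of diameter $\rho$.\footnote{Convexity enters \cite{zhang} as a hypothesis of Reem's theorem. It can always be arranged by taking the convex hull.}
\item Each EPD $\bar\mu$ has a density bounded by some $P=P(\bar\mu)<\infty$.
\item Each codebook has distinct centers: $\beta=\beta(C)=\min_{j\ne l}\|c_j-c_l\|>0$.
\end{enumerate}
The perturbed EPDs and codebooks need not satisfy these conditions.

\subsection{Stability}

The perturbation in \cite[Definition 4.2]{zhang} is described both as a displacement of less than $\Delta$ and as Gaussian noise. The following definition includes both readings.

\begin{definition}[Perturbation]
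\label{def:pert}
Let $\Delta>0$. A distribution $\bar\mu'$ is a $\Delta$-perturbation of $\bar\mu$ if there are random variables $X\sim\bar\mu$, $X'\sim\bar\mu'$ and $R$ such that
\[
\|X'-X\|\le R,\qquad R\text{ is independent of }X,\qquad \mathbb{E}R\le\Delta.
\]
A codebook $C'$ is a $\Delta$-perturbation of $C$ if $\|c_j'-c_j\|<\Delta$ for all $j\in[k]$.
\end{definition}

If every topological feature is moved by less than $\Delta$, by any rule, take $R=\Delta$. If $X'=X+\xi$ with independent noise $\xi$, Gaussian or otherwise, and $\mathbb{E}\|\xi\|\le\Delta$, take $R=\|\xi\|$. The perturbed Vrep uses the perturbed codebooks: $\hat\Phi(\bar\mu_i')=\bigoplus_{C\in S}\Phi(\bar\mu_i',C')$.

Define the \textit{margin} $g_C(x)$ as the distance from $x$ to its second nearest center minus the distance to its nearest center. Our only lemma says that small margins are rare.

\begin{lemma}[Mass of the points with small margin]
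\label{lem:margin}
For every $u>0$,
\[
\bar\mu\{x\mid g_C(x)<u\}\le \frac{4P|K|\rho}{\beta^2}\,u .
\]
\end{lemma}

A point can change its bin only if its margin is small, whether it is the point or the centers that move. This gives the stability theorem. Both proofs are in Appendix \ref{app:proofs}.

\begin{theorem}
\label{thm:stab}
Under the conditions of Section \ref{sec:setting}, for every $\Delta>0$, every $\Delta$-perturbation of the EPDs and codebooks, and every $i\in[m]$,
\begin{equation}
\label{eq:main}
\|\hat\Phi(\bar\mu_i)-\hat\Phi(\bar\mu_i')\|_1\le \sum_{C\in S}\frac{32P(\bar\mu_i)|K|\rho}{\beta(C)^2}\,\Delta\le mt\,kC_0^{\max}\Delta,
\end{equation}
where $C_0(C,\bar\mu)=32P(\bar\mu)|K|\rho/(k\beta(C)^2)$ and $C_0^{\max}=\max_{C\in S,\,j\in[m]}C_0(C,\bar\mu_j)$.
\end{theorem}

The constant in \cite[Theorem 4.5]{zhang} is $L=mt(M^{\max}+kC_0^{\max})$, where $M^{\max}$ is the largest Lipschitz constant of the densities. In \eqref{eq:main} the term $M^{\max}$ is absent, and our $C_0$ is at most $1/576$ of the value obtained there (Appendix \ref{app:constant}). \textbf{Theorem \ref{thm:stab} therefore implies the original theorem, including its explicit constant.}

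\section{Conclusion}

The stability of Vrep follows from two elementary facts: a difference of squared distances is affine, and area scales quadratically. The first shows that shrunken cells have a margin, and the second shows that they miss little mass. Appendix \ref{app:notes} extends the argument to the diagonal cell and to 0-dimensional EPDs, shows that the exponent of $\beta$ is sharp, and states the limitations.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:margin}}

\textbf{Lemma \ref{lem:margin}.} For every $u>0$, $\bar\mu\{g_C<u\}\le 4P|K|\rho u/\beta^2$.

\begin{proof}
Put $s=2\rho u/\beta^2$, so that the claimed bound is $2sP|K|$. Since $P|K|\ge\bar\mu(K)=1$, we may assume $s<1$. Shrink each cell toward its center to get its core
\[
A_j=\{(1-s)y+sc_j\mid y\in V_j\cap K\},
\]
which lies in $K$ by convexity.

Let $x=(1-s)y+sc_j\in A_j$ and $l\neq j$. The function $f(z)=\|z-c_l\|^2-\|z-c_j\|^2$ is affine, with $f(y)\ge0$ and $f(c_j)\ge\beta^2$. Hence $f(x)\ge s\beta^2$, and
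\[
\|x-c_l\|-\|x-c_j\|=\frac{f(x)}{\|x-c_l\|+\|x-c_j\|}\ge\frac{s\beta^2}{2\rho}=u .
\]
So the cores are disjoint, and $g_C\ge u$ on them. Their total area is $\sum_j(1-s)^2|V_j\cap K|=(1-s)^2|K|$. The rest of $K$ thus has area at most $2s|K|$, and mass at most $2sP|K|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\textbf{Theorem \ref{thm:stab}.} Every $\Delta$-perturbation of the EPDs and codebooks satisfies \eqref{eq:main}.

\begin{proof}
Fix $\bar\mu=\bar\mu_i$ and $C\in S$, and take $X,X',R$ from Definition \ref{def:pert}. For each $j$, the distances $\|X-c_j\|$ and $\|X'-c_j'\|$ differ by less than $R+\Delta$. So $q_C(X)=q_{C'}(X')$ whenever $g_C(X)\ge2(R+\Delta)$.

The two histograms are the expectations of the standard basis vectors $e_{q_C(X)}$ and $e_{q_{C'}(X')}$, which are either equal or at $\ell_1$-distance $2$. Therefore
\begin{align*}
\|\Phi(\bar\mu,C)-\Phi(\bar\mu',C')\|_1
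&\le 2\Pr\big[g_C(X)<2(R+\Delta)\big]\\
&\le \frac{8P|K|\rho}{\beta^2}\,\mathbb{E}\big[2(R+\Delta)\big]
\le\frac{32P|K|\rho}{\beta^2}\,\Delta .
\end{align*}
The second inequality is Lemma \ref{lem:margin}, applied conditionally on $R$, which is independent of $X$. Summing over the $mt$ codebooks gives \eqref{eq:main}.
\end{proof}

\section{Additional Notes}
\label{app:notes}

The proofs above do not depend on these notes.

\subsection{Comparison with the original constant}
\label{app:constant}

The constant obtained in \cite[Appendix C.2]{zhang} is $\widetilde C_0=PL_{\max}/\gamma$. Here $P$ is the supremum of the density, $L_{\max}$ bounds the perimeters of the cells $V_j\cap K$, and
\[
\gamma\le\frac1{16}\,\hat\delta\Big(\frac{\beta}{12\rho+5\beta}\Big),
\]
where $\hat\delta(\epsilon)=1-\sqrt{1-\epsilon^2/4}\le\epsilon^2/4$ is the Euclidean modulus of convexity. Hence $1/\gamma\ge9216\rho^2/\beta^2$. Each $V_j\cap K$ has diameter at most $\min(\rho,L_{\max}/2)$, so its area is at most $\rho L_{\max}/2$. Thus $|K|\le k\rho L_{\max}/2$, and
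\[
\widetilde C_0\ge P\cdot\frac{2|K|}{k\rho}\cdot\frac{9216\rho^2}{\beta^2}=576\,C_0 .
\]

One may prefer to discard the mass that noise pushes out of $\Omega$. The part of $K$ within distance $r$ of the diagonal has area at most $\rho r$, so the discarded mass is at most $P\rho\,\mathbb{E}R\le P\rho\Delta$. This adds $P\rho$ to the constant $kC_0$ of each codebook. The $k$ cells cover a segment of length $\rho$ in $K$, so $\rho\le kL_{\max}$. Together with $\beta\le\rho$, this gives $P\rho\le k\widetilde C_0/9216$. The total is still below $k\widetilde C_0$.

\subsection{The diagonal cell and 0-dimensional EPDs}

\textbf{Diagonal cell.} In the variant Vrep$_d$ of \cite{zhang}, the last center is the line $c_k=\partial\Omega$, which is not perturbed. Let $\beta$ also account for distances to this line. Choose $K$ to contain its own orthogonal projection on the line, for example $K=\{0\le b\le d\le T\}$. Then \eqref{eq:main} holds unchanged.

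To see this, let $\pi_j$ be the nearest-point map onto $c_j$, and let $A_j$ consist of the points $x=(1-s)y+s\pi_j(y)$ with $y\in V_j\cap K$. For such $x$ and $l\ne j$, put $a=\pi_j(y)=\pi_j(x)$ and $a'=\pi_l(x)$, both in $K$. The affine function $f(z)=\|z-a'\|^2-\|z-a\|^2$ has $f(y)\ge0$ and $f(a)\ge\beta^2$. As before, $\|x-a'\|-\|x-a\|\ge u$. Shrinking toward a line multiplies area by $1-s\ge(1-s)^2$, so Lemma \ref{lem:margin} holds. The proof of Theorem \ref{thm:stab} applies because the distance to a line is 1-Lipschitz.

\textbf{0-dimensional EPDs.} For Rips filtrations, these EPDs lie on the line $b=0$ and have no planar density \cite[Theorem 3.3]{chazal}. Let $K$ be a segment containing the EPDs and the point centers, let $|K|$ be its length, and suppose the densities with respect to length are bounded. Shrinking multiplies length by $1-s$, so the same proofs give \eqref{eq:main} for Vrep, even if the perturbation leaves the line.

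\subsection{The exponent of $\beta$ is sharp}

After a translation of coordinates, let $\bar\mu'=\bar\mu$ be uniform on $K=[0,1]^2$. Take $c_j=((j-\frac12)/k,0)$, so that $\beta=1/k$, and raise the centers of even index by $h$, where $0<h<\beta^2/2$. The bisector of the centers $j$ and $j+1$ becomes
\[
x_1=j/k+(-1)^jkh\,(x_2-h/2).
\]
Within $K$, each of these $k-1$ lines has moved by less than $\beta/2$, so they stay in order and bound the new cells. Each transfers net mass $kh(1-h)/2$ from an odd cell to an even cell. The histogram therefore changes by $k(k-1)h(1-h)\ge h/(4\beta^2)$ in $\ell_1$-norm. Our bound for this codebook is $32\sqrt2\,\Delta/\beta^2$ for any $\Delta>h$. So the exponent $2$ cannot be lowered in a bound that does not involve $k$.

\subsection{Limitation}

Like the original theorem, Theorem \ref{thm:stab} concerns the limiting EPD, and it fails for some empirical EPDs. Take three equally weighted, equally spaced atoms on a line, with the outer two as centers. An arbitrarily small move of the middle atom changes the histogram by $2/3$. This is the instability observed in \cite{zielinski}.

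We bypass the intermediate Lemma 4.3 of \cite{zhang}, which asserts a codebook-independent bound in terms of the Wasserstein distance, and make no claim about it. The Wasserstein lower bound \cite[Theorem 4.6]{zhang} is independent of the stability theorem. It already has a short proof by the triangle inequality, which we do not improve.

\end{document}
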